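# Existence of Strict Optimal Controls for Long-term Average Problems: Non-concentration in Place of Convexity

Claude

*Autonomous unpublished manuscript*

Abstract— **Dufour and Stockbridge obtained optimal strict feedback controls for constrained long-term average problems on a Polish state space by assuming a convexity condition at every state. We keep their hypotheses on the generator and the costs and show that convexity can be dropped at every state near which occupation measures cannot concentrate on small sets. When constraints are present, such a state must also not be an atom of a stationary measure. If some admissible strict control has finite cost, a stationary strict feedback is then optimal among all admissible strict controls. No uniqueness, ellipticity or Euclidean structure is assumed. Applications include equations driven by symmetric stable noise of index greater than one, with controlled drift and controlled nondegenerate scalar amplitude. For index less than one the conclusion can fail.**

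## I. Introduction

We study the existence of an optimal strict (non-randomized) feedback control for the long-term average cost

$$J_0=\limsup_{t\to\infty}\,t^{-1}\,\mathbb E\int_0^t c(X(s),u(s))\,ds. \tag{1}$$

The state $X$ and the control $u$ take values in Polish spaces $E$ and $U$. They are linked by a generator $A$: for each $f$ in its domain,

$$f(X(t))-f(X(0))-\int_0^t Af(X(s),u(s))\,ds \tag{2}$$

must be a martingale. There may also be $m\ge0$ constraints of the same form as (1).

The usual route to existence is relaxation, in which $u(s)$ is replaced by a probability measure on $U$. An optimal relaxed feedback exists in great generality [17]. To return to a strict control, Dufour and Stockbridge [10, Theorem 2.3], following Haussmann and Lepeltier [15], require that at every state the attainable values of the generator and the costs form a closed convex set. Other criteria and singular controls are treated along the same lines in [11] and [19]. This hypothesis fails whenever $U$ is finite and two controls with finite costs act differently on the dynamics.

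Convexity is known to be dispensable in particular models:

- nondegenerate diffusions controlled through the drift [2], with constraints studied in [5] and [2, Chapter 4];
- unconstrained problems solved through an optimality equation, such as drift-controlled diffusions with jumps [3] and certain equations in infinite dimensions [14];
- atomless discounted or uniformly absorbing models in discrete time [13], [9].

These proofs rely on elliptic theory, a change of measure, or discrete time.

We give a criterion that applies to an arbitrary generator. Roughly, an open set is *non-concentrating* if the state marginals of nearly stationary occupation measures are uniformly absolutely continuous on it (Definition 2.3). Assume the standing hypotheses of [10], and assume that some admissible strict control has finite cost. Theorem 2.6 shows that convexity is needed only at states that lie in no non-concentrating set and, if $m\ge1$, at atoms of stationary measures. The resulting feedback is optimal among all admissible strict controls, which is the problem (1)–(2) as originally posed.

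When convexity holds everywhere we recover [10, Theorem 2.3], including optimality among relaxed controls (Corollary 2.7). Under our weaker hypothesis the relaxed value can be strictly smaller than the strict value (Example 3.6).

The proof takes an extreme optimal measure among the limits of nearly strict controls. We cut the approximating occupation measures into $N$ slices, each of which is again an occupation measure. Where the limit randomizes more than the constraints account for, extremality forces the slices to be almost mutually singular. One slice then puts a fixed part of its mass on a set of measure $O(1/N)$, which is concentration.

Three ingredients are borrowed. The dimension count for extreme points goes back to Dubins [8], and its use in constrained control is familiar from [2], [9]. Lemma 2.1 is a Strassen-type splitting, proved by the Hahn–Banach argument behind Echeverría's theorem [12, Section 4.9]. The map in Lemma 2.2 is modelled on monotone schemes for scalar conservation laws [6].

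Section I-A sets up the model, and Section I-B introduces a linear program adapted to strict controls. Section II proves the main theorem. Section III verifies its hypothesis for several classes of processes and gives counterexamples.

### A. Formulation

Let $E$ and $U$ be complete separable metric spaces, and let the metric $\rho$ of $U$ be bounded by $1$. Write $\overline C(E)$ for the bounded continuous functions on $E$. For a finite measure $\sigma$ on $E\times U$, write $\sigma^E$ for its state marginal, $|\sigma|$ for its mass, and $\sigma(g)=\int g\,d\sigma$. The notation $\sigma=\pi\otimes\eta$ means $\sigma(dx\times du)=\pi(dx)\eta(x,du)$. The symbol $\|\cdot\|$ denotes the supremum norm or the total variation norm. Functions of $x$ alone or of $u$ alone are also regarded as functions on $E\times U$.

**Dynamics.** The hypothesis on the generator is that of [10].

**Condition 1.1:**

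(i) $\mathscr D\subset\overline C(E)$ is an algebra that contains $1$ and separates points, and $A:\mathscr D\to C(E\times U)$ is linear with $A1=0$.

(ii) There are a continuous function $\psi\ge1$ on $E\times U$ and constants $a_f$ with $|Af|\le a_f\psi$.

(iii) There are $f_k\in\mathscr D$, $k\in\mathbb N$, such that every pair $(f,Af/\psi)$ lies in the bounded pointwise closure of the span of the pairs $(f_k,Af_k/\psi)$.

(iv) For each $u$, the operator $f\mapsto Af(\cdot,u)$ is a pre-generator in the sense of [18].

A pre-generator is a pointwise limit of generators of pure jump processes. Hence

$$Af(x,u)\ge0\quad\text{if } f\in\mathscr D \text{ attains its minimum at } x. \tag{3}$$

A *strict solution* is an $E\times U$-valued process $(X,u)$, progressively measurable for some filtration, for which (2) is a martingale for all $f\in\mathscr D$. As in [10], the initial law is free. A strict solution is a *stationary strict feedback* if $X$ is stationary and $u(t)=u^*(X(t))$ for a Borel map $u^*$. In a *relaxed solution* the control takes values in the probability measures on $U$, and $Af$ and the costs are integrated against it.

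**Cost criterion.** The cost $c:E\times U\to[0,\infty]$ is lower semicontinuous and satisfies the following condition, again from [10].

**Condition 1.2:** The sets $\{c\le R\}$, $R<\infty$, are compact, and $\psi\le C(1+c^\beta)$ for some $C$ and some $\beta\in(0,1)$.

**Constraints.** Let $F_1,\dots,F_m:E\times U\to[0,\infty]$ be lower semicontinuous, and put $F_0=c$. Define $J_i$ by (1) with $F_i$ in place of $c$. Given finite bounds $K_i$, a solution is *admissible* if $J_i\le K_i$ for $1\le i\le m$.

Conditions 1.1 and 1.2 are in force throughout.

### B. A Linear Programming Formulation for Strict Controls

Let $\mathscr M$ be the set of finite nonnegative measures $\sigma$ on $E\times U$ with $\sigma(\psi)<\infty$. Convergence $\sigma_n\to\sigma$ in $\mathscr M$ means weak convergence of $\psi\sigma_n$ to $\psi\sigma$. The maps $\sigma\mapsto\sigma(Af)$ are continuous, and the maps $\sigma\mapsto\sigma(F_i)$ are lower semicontinuous.

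By Prokhorov's theorem, a subset of $\mathscr M$ is relatively compact exactly when $\sigma(W\psi)$ is bounded on it for some $W:E\times U\to[1,\infty]$ with compact sublevel sets. The choice $W=(1+c)^{1-\beta}$ shows that the sets $\{|\sigma|\le1,\ \sigma(c)\le R\}$ are compact.

Call $\mu\in\mathscr M$ *stationary* if $\mu(Af)=0$ for all $f\in\mathscr D$. We use the following known results.

**Theorem 1.3:**

(a) ([18]; see [19, Theorem 1.8].) If $\pi\otimes\eta$ is a stationary probability measure, there is a stationary process $X$ with marginal $\pi$ such that $(X,\eta(X,\cdot))$ is a relaxed solution.

(b) ([10, Theorem 1.4].) Suppose some admissible relaxed solution has finite cost. Then the least cost of such solutions is the minimum of $\mu(c)$ over the stationary probability measures with $\mu(F_i)\le K_i$, $1\le i\le m$.

We need a smaller linear program than the one in (b). For $\lambda>0$, let $\mathscr R_\lambda$ be the convex cone of those $\sigma\in\mathscr M$ for which some finite nonnegative measure $\nu$ on $E$ satisfies

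$$\sigma(f-\lambda^{-1}Af)=\nu(f),\qquad f\in\mathscr D. \tag{4}$$

This is the equation of a normalized $\lambda$-discounted occupation measure with initial measure $\nu$. The algebra $\mathscr D$ separates finite measures [12, Theorem 3.4.5], so $\nu$ is unique. We denote it by $I_\lambda\sigma$. Note that $|I_\lambda\sigma|=|\sigma|$ and $|\sigma(Af)|\le2\lambda\|f\|\,|\sigma|$. Stationary measures belong to every $\mathscr R_\lambda$.

For $\alpha\le\lambda$, rearranging (4) gives $\mathscr R_\alpha\subset\mathscr R_\lambda$ and

$$I_\lambda\sigma=(1-\alpha/\lambda)\,\sigma^E+(\alpha/\lambda)\,I_\alpha\sigma,\qquad\sigma\in\mathscr R_\alpha. \tag{5}$$

Conversely, if $\sigma\in\mathscr R_\lambda$ and $I_\lambda\sigma\ge(1-\alpha/\lambda)\sigma^E$, the same rearrangement shows that $\sigma\in\mathscr R_\alpha$.

Let $\mathscr C_\varepsilon$ consist of the $\mu\in\mathscr R_\varepsilon$ that admit a finite decomposition

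$$\mu=\sum_l\mu_l,\qquad \mu_l\in\bigcup_{\lambda>0}\mathscr R_\lambda,\qquad \sum_l\int\rho(u,u_l)\,d\mu_l\le\varepsilon \tag{6}$$

for some points $u_l\in U$. Informally, the control switches at a finite rate among finitely many nearly constant values. The sets $\mathscr C_\varepsilon$ are convex and increase with $\varepsilon$, and $t\mathscr C_\varepsilon\subset\mathscr C_{(1\vee t)\varepsilon}$ for $t\ge0$. Therefore

$$\mathscr C=\bigcap_{\varepsilon>0}\overline{\mathscr C_\varepsilon}$$

is a closed convex cone of stationary measures. Let $J^*$ be the value of the program

$$\begin{cases}\text{Min.}&\mu(c)\\ \text{S.t.}&\mu\in\mathscr C,\quad|\mu|=1,\quad\mu(F_i)\le K_i,\ \ 1\le i\le m.\end{cases} \tag{7}$$

**Lemma 1.4:** Every admissible strict solution satisfies $J_0\ge J^*$.

*Proof:* Assume $J_0<\infty$, put $Z=(X,u)$, and define

$$\mu_\alpha(g)=\mathbb E\int_0^\infty\alpha e^{-\alpha t}g(Z(t))\,dt.$$

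Integration by parts gives $\limsup_{\alpha\to0}\mu_\alpha(F_i)\le J_i$ for $0\le i\le m$. Hence, as $\alpha\to0$, the measures $\mu_\alpha$ have a limit point $\mu$ with $|\mu|=1$ and $\mu(F_i)\le J_i$. It suffices to show that $\mu_\alpha\in\mathscr C_\alpha$.

Since $\mathbb E\int_0^t\psi(Z(s))\,ds=O(1+t)$, the martingale property and Fubini's theorem give

$$\mathbb E\Big[\xi\int_s^\infty e^{-\lambda(t-s)}(\lambda f-Af)(Z(t))\,dt\Big]=\mathbb E[\xi f(X(s))] \tag{8}$$

for $\lambda>0$ and bounded $\mathscr F_s$-measurable $\xi$. In particular $\mu_\alpha\in\mathscr R_\alpha$.

Choose a Borel map $\iota:U\to U$ with finite range $\{u_l\}$ and $\int\rho(u,\iota(u))\,d\mu_\alpha<\alpha$. Let $k_l(t)$ be the indicator of $\{\iota(u(t))=u_l\}$, and set

$$p_l(t)=e^{-\lambda t}k_l(0)+\int_0^t\lambda e^{-\lambda(t-s)}k_l(s)\,ds,\qquad \mu_l(g)=\mathbb E\int_0^\infty\alpha e^{-\alpha t}p_l(t)g(Z(t))\,dt.$$

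Then $\sum_l\mu_l=\mu_\alpha$. By (8) at rate $\lambda+\alpha$,

$$\mu_l\big((\lambda+\alpha)f-Af\big)=\alpha\,\mathbb E[k_l(0)f(X(0))]+\alpha\lambda\int_0^\infty e^{-\alpha s}\,\mathbb E[k_l(s)f(X(s))]\,ds,$$

so $\mu_l\in\mathscr R_{\lambda+\alpha}$. As $\lambda\to\infty$, Lebesgue's differentiation theorem gives $p_l(t)\to k_l(t)$ for almost every $t$, along each path. Thus

$$\sum_l\int\rho(u,u_l)\,d\mu_l\to\int\rho(u,\iota(u))\,d\mu_\alpha<\alpha,$$

and (6) holds with $\varepsilon=\alpha$ for large $\lambda$. ■

## II. Existence of a Strict Optimal Control

We first show that any splitting of an initial measure lifts to the occupation measure.

**Lemma 2.1:** Let $\sigma\in\mathscr R_\lambda$ and $\nu=I_\lambda\sigma$. There is a positive linear map $T:L^\infty(\nu)\to L^\infty(\sigma)$ with $T1=1$ and

$$\int(Tk)(f-\lambda^{-1}Af)\,d\sigma=\int kf\,d\nu,\qquad k\in L^\infty(\nu),\ f\in\mathscr D. \tag{9}$$

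*Proof:* We claim that for $g=(g_1,\dots,g_N)\in\mathscr D^N$,

$$\int\max_ig_i\,d\nu\le\int\max_i\,(g_i-\lambda^{-1}Ag_i)\,d\sigma. \tag{10}$$

Let $Q$ be a closed cube containing the range of $g$, and let $\Phi$ be a polynomial that is convex on $Q$. For fixed $x$, the function $\Phi(g)-\nabla\Phi(g(x))\cdot g$ belongs to $\mathscr D$ and is minimal at $x$. By (3), $A\Phi(g)\ge\nabla\Phi(g)\cdot Ag$. Hence (4) gives

$$\int\Phi(g)\,d\nu\le\int\big[\Phi(g)-\lambda^{-1}\nabla\Phi(g)\cdot Ag\big]\,d\sigma.$$

This inequality extends to every smooth convex $\Phi$ on $\mathbb R^N$: approximate $\Phi(y)+\delta|y|^2$ by polynomials in $C^2(Q)$ and let $\delta\to0$. For such $\Phi$ the integrand on the right is at most $\Phi(g-\lambda^{-1}Ag)$. Taking $\Phi(y)=\varepsilon\log\sum_ie^{y_i/\varepsilon}$ and letting $\varepsilon\to0$ proves (10).

Now let $P=\{E_1,\dots,E_N\}$ be a Borel partition of $E$. The tuples $(h_i)\in L^\infty(\sigma)^N$ with $h_i\ge0$ and $\sum_i h_i=1$ form a weak\* compact convex set. The associated functionals

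$$g\mapsto\sum_i\int h_i(g_i-\lambda^{-1}Ag_i)\,d\sigma$$

therefore form a convex set that is compact for pointwise convergence on $\mathscr D^N$. Its support function is the right side of (10). By (10) and the Hahn–Banach theorem, this set contains the functional $g\mapsto\sum_i\int_{E_i}g_i\,d\nu$.

Take a corresponding tuple $(h_i)$. Since $\sigma(h_i)=\nu(E_i)$, we have $h_i=0$ whenever $\nu(E_i)=0$. Summing over the other cells, define

$$T_Pk=\sum_i\frac{h_i}{\nu(E_i)}\int_{E_i}k\,d\nu.$$

This map is positive, fixes $1$, and satisfies (9) for $P$-measurable $k$. Order the partitions by refinement. By Tychonoff's theorem the net $(T_P)$ has a cluster point $T$ for pointwise weak\* convergence. It satisfies (9) for simple $k$, and then for all $k$ by uniform approximation. ■

The next lemma constructs an increasing path of occupation measures from $0$ to $\mu$. Along the path the choice of control is biased, except at states that are still empty or already full.

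**Lemma 2.2:** Let $0<\alpha<\lambda$, and let $\mu=\sum_l\mu_l\in\mathscr R_\alpha$ be a finite sum with $\mu_l\in\mathscr R_\lambda$. Put $\nu_l=I_\lambda\mu_l$ and $\nu=\sum_l\nu_l$. Let $s_l:E\to[-1,1]$ be Borel functions with $\sum_ls_l\nu_l=0$.

Then for $\theta\in[0,1]$ there are Borel functions $v^\theta:E\to[0,1]$ and measures $\sigma_l^\theta\in\mathscr R_\lambda$ with the following properties, where $\sigma^\theta=\sum_l\sigma_l^\theta$.

(i) $I_\lambda\sigma_l^\theta=[v^\theta+s_lv^\theta(1-v^\theta)]\,\nu_l$, and hence $I_\lambda\sigma^\theta=v^\theta\nu$.

(ii) $v^0=0$, $v^1=1$, $\sigma_l^0=0$ and $\sigma_l^1=\mu_l$.

(iii) If $\theta\le\theta'$, then $v^\theta\le v^{\theta'}$ $\nu$-a.e. and $\sigma_l^{\theta'}-\sigma_l^\theta\in\mathscr R_\lambda$. Moreover, $\sigma^{\theta'}-\sigma^\theta$ belongs to $\mathscr R_\alpha$ and has mass $(\theta'-\theta)|\mu|$.

*Proof:* Put $r=1-\alpha/\lambda$ and $\gamma=\nu-r\mu^E$. By (5), $\gamma\ge0$ and $|\gamma|=(1-r)|\mu|$. Let $T_l$ be given by Lemma 2.1 for $\mu_l$. For $v\in L^1(\nu)$ with $0\le v\le1$, put

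$$k_l(v)=v+s_lv(1-v),\qquad\sigma_l(v)=\big(T_lk_l(v)\big)\mu_l.$$

We have $k_l(0)=0$, $k_l(1)=1$ and

$$k_l(v)-k_l(v')=(v-v')\big[1+s_l(1-v-v')\big],$$

where the bracket is nonnegative. Thus $k_l(v)$ and $\sigma_l(v)$ increase with $v$, and $0\le\sigma_l(v)\le\mu_l$. Positivity of $T_l$, identity (9) with $f=1$, and $\sum_l s_l\nu_l=0$ give

$$\sum_l\|\sigma_l(v)-\sigma_l(v')\|\le\sum_l\int|k_l(v)-k_l(v')|\,d\nu_l=\int|v-v'|\,d\nu.$$

Consider the map that sends $v$ to the $\nu$-density of $\theta\gamma+r\sum_l\sigma_l(v)^E$. It preserves the set $\{0\le v\le1\}$, is a contraction in $L^1(\nu)$ with constant $r$, and increases with both $v$ and $\theta$. Its unique fixed point $v^\theta$ therefore increases with $\theta$, and $v^0=0$, $v^1=1$.

Set $\sigma_l^\theta=\sigma_l(v^\theta)$. Then (ii) holds, while (i) and the first sentence of (iii) follow from (9) and monotonicity. For $\tau=\sigma^{\theta'}-\sigma^\theta$, the fixed point equation gives

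$$I_\lambda\tau=(v^{\theta'}-v^\theta)\nu=(\theta'-\theta)\gamma+r\tau^E.$$

The converse to (5) shows that $\tau\in\mathscr R_\alpha$. Taking masses gives $|\tau|=(\theta'-\theta)|\mu|$. ■

We now define the property that replaces convexity. Call a sequence $(\sigma_n)$ *nearly stationary* if it converges in $\mathscr M$ and $\sigma_n\in\mathscr R_{\alpha_n}$ with $\alpha_n\to0$.

**Definition 2.3:** An open set $O\subset E$ is *non-concentrating* if $\sigma_n^E(B_n)\to0$ for every nearly stationary sequence $(\sigma_n)$ and all pairwise disjoint Borel sets $B_n\subset O$. The union of all non-concentrating open sets is denoted by $S$.

Finite unions of non-concentrating sets are non-concentrating.

We use the Dunford–Pettis theorem in the following form [1, Section 5.2]. Let $\zeta$ be a finite measure and $\mathscr G$ a bounded subset of $L^1(\zeta)$. Then relative weak compactness and uniform integrability of $\mathscr G$ are both equivalent to the condition that $\sup_{g\in\mathscr G}\int_{B_k}|g|\,d\zeta\to0$ for every disjoint sequence $(B_k)$. Passing to subsequences in Definition 2.3 therefore gives:

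**(UI)** If $O$ is non-concentrating, $(\sigma_n)$ is nearly stationary, and all $\sigma_n^E$ are absolutely continuous with respect to a finite measure $\zeta$, then their densities are uniformly integrable on $O$.

For a probability measure $\mu=\pi\otimes\eta\in\mathscr C$, let

$$H(\mu)=\{h\in L^\infty(\mu):\ 0\le h\le1,\ h\mu\in\mathscr C,\ (1-h)\mu\in\mathscr C\}.$$

For a Lipschitz function $\varphi:U\to[0,1]$, let $\bar\varphi(x)$ and $V(x)$ be its mean and variance under $\eta(x,\cdot)$, and put

$$\Delta h(x)=\int h(x,u)\big(\varphi(u)-\bar\varphi(x)\big)\,\eta(x,du).$$

The following proposition is the main step. It says that within a non-concentrating set, randomization can be biased on any prescribed set of states.

**Proposition 2.4:** Let $\mu$ and $\varphi$ be as above, and let $O$ be non-concentrating. Let $B\subset O\cap\{V>0\}$ be a Borel set with $\pi(B)>0$. Then there is $h\in H(\mu)$ such that $\Delta h$ vanishes $\pi$-a.e. on $O\setminus B$ but does not vanish $\pi$-a.e. on $B$.

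*Proof:* Suppose that no such $h$ exists.

*Step 1: strong approximation on $O$.* Choose $\mu_n\in\mathscr C_{1/n}$ with $\mu_n\to\mu$ and $|\mu_n|\le2$. Let $\zeta=\pi+\sum_n2^{-n}\mu_n^E$.

By (UI), for $j=0,1,2$ the densities of $(\varphi^j\mu_n)^E$ are relatively weakly compact in $L^1(O,\zeta)$. Testing against bounded continuous functions that vanish off $O$ shows that they converge weakly to the density of $(\varphi^j\mu)^E$. By Mazur's lemma, we may replace $\mu_n$ by a finite convex combination of $\mu_n,\mu_{n+1},\dots$ so that all three sequences converge in norm. We keep the same $\zeta$. We still have $\mu_n\in\mathscr C_{1/n}$, $\mu_n\to\mu$, $|\mu_n|\le2$ and $\mu_n^E\ll\zeta$.

Write $\mu_n=\sum_l\mu_{nl}$, with points $u_{nl}$, as in (6). By (5) we can choose $\lambda_n>n$ so large that all $\mu_{nl}$ belong to $\mathscr R_{\lambda_n}$ and the measures $\nu_{nl}=I_{\lambda_n}\mu_{nl}$ satisfy

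$$\sum_l\|\nu_{nl}-\mu_{nl}^E\|\le1/n.$$

Let $\nu_n=\sum_l\nu_{nl}$. Define Borel functions $\varphi_n,V_n:E\to[0,1]$ by

$$\varphi_n\nu_n=\sum_l\varphi(u_{nl})\,\nu_{nl},\qquad V_n\nu_n=\sum_l\big(\varphi(u_{nl})-\varphi_n\big)^2\nu_{nl}.$$

Since $\varphi$ is Lipschitz, (6) gives

$$\Big\|\sum_l\varphi(u_{nl})^j\nu_{nl}-(\varphi^j\mu_n)^E\Big\|=O(1/n),\qquad j=0,1,2.$$

Hence, on $O$, the measures $\nu_n$, $\varphi_n\nu_n$ and $(V_n+\varphi_n^2)\nu_n$ converge in total variation to $\pi$, $\bar\varphi\pi$ and $(V+\bar\varphi^2)\pi$. It follows that

$$\|(\nu_n-\pi)|_O\|\to0,\qquad\varphi_n\to\bar\varphi\ \text{ and }\ V_n\to V\ \text{ in }L^1(O,\pi). \tag{11}$$

*Step 2: the functions $v_n^\theta$ become indicators on $B$.* Apply Lemma 2.2 to $\mu_n$ with $\alpha=1/n$, $\lambda=\lambda_n$ and

$$s_l=1_B\,\big(\varphi(u_{nl})-\varphi_n\big).$$

Denote the resulting objects by $v_n^\theta$, $\sigma_{nl}^\theta$ and $\sigma_n^\theta$. By parts (ii) and (iii) of that lemma, both $\sigma_n^\theta$ and $\mu_n-\sigma_n^\theta$ belong to $\mathscr C_{1/n}$. We claim that for each $\theta$,

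$$\int_Bv_n^\theta(1-v_n^\theta)\,d\nu_n\to0. \tag{12}$$

Fix $\theta$. Since $\sigma_n^\theta\le\mu_n$, every subsequence has a further subsequence along which

- $\sigma_n^\theta\to h\mu$ for some $h\in H(\mu)$;
- $v_n^\theta\to v$ and $V_nv_n^\theta(1-v_n^\theta)\to w$ weak\* in $L^\infty(\pi)$.

For $j=0,1$, let $\chi_n^j=\sum_l\varphi(u_{nl})^jI_{\lambda_n}\sigma_{nl}^\theta$. Lemma 2.2(i) gives

$$\chi_n^0=v_n^\theta\nu_n,\qquad\chi_n^1=\big[\varphi_nv_n^\theta+1_BV_nv_n^\theta(1-v_n^\theta)\big]\nu_n.$$

On the other hand, (4), (6) and $\sigma_{nl}^\theta\le\mu_{nl}$ give, for $f\in\mathscr D$,

$$|\chi_n^j(f)-\sigma_n^\theta(f\varphi^j)|\le\frac{a_f\,\mu_n(\psi)}{\lambda_n}+\frac{\|f\|\operatorname{Lip}(\varphi)}{n}\to0.$$

The measures $\chi_n^j$ are tight, because they are dominated by the weakly convergent sequence $\nu_n$. Since $\mathscr D$ separates measures, $\chi_n^j$ converges weakly to $(\varphi^jh\mu)^E$.

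Test this convergence against bounded continuous functions vanishing off $O$, and use (11). We find that, $\pi$-a.e. on $O$,

$$\int h(x,u)\,\eta(x,du)=v(x),\qquad\int h(x,u)\varphi(u)\,\eta(x,du)=\bar\varphi(x)v(x)+1_B(x)w(x).$$

Thus $\Delta h=1_Bw$ on $O$. Our supposition forces $w=0$ a.e. on $B$. As the subsequence was arbitrary,

$$\int_BV_nv_n^\theta(1-v_n^\theta)\,d\pi\to0.$$

Together with (11) and the positivity of $V$ on $B$, this proves (12).

*Step 3: concentration.* Fix an integer $N$. For each $n$, write $v_j=v_n^{j/N}$, choosing versions with $0=v_0\le v_1\le\dots\le v_N=1$ everywhere. For $1\le j\le N$, put

$$\tau_j=N\big(\sigma_n^{j/N}-\sigma_n^{(j-1)/N}\big),\qquad B_j=B\cap\{v_{j-1}\le\tfrac12<v_j\}.$$

The sets $B_j$ partition $B$. Each $\tau_j$ belongs to $\mathscr R_{1/n}$ and has mass $|\mu_n|\le2$, and the average of the $\tau_j$ is $\mu_n$. On $B_j$,

$$v_j-v_{j-1}\ge1-2v_j(1-v_j)-2v_{j-1}(1-v_{j-1}).$$

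Also $I_{\lambda_n}\tau_j=N(v_j-v_{j-1})\nu_n$, and (5) gives $\|I_{\lambda_n}\tau_j-\tau_j^E\|\le4/(n\lambda_n)$. By (11) and (12),

$$\liminf_{n\to\infty}\frac1N\sum_{j=1}^N\tau_j^E(B_j)\ge\pi(B).$$

Let $\delta=\pi(B)/4$, and fix $n\ge N$ for which this average is at least $2\delta$. Then $\tau_j^E(B_j)\ge\delta$ for a proportion at least $\delta/2$ of the indices $j$.

Since $(\mu_n)$ converges, there is a function $W\ge1$ with compact sublevel sets, independent of $N$, such that $R=\sup_n\mu_n(W\psi)<\infty$. By Markov's inequality, each of the bounds

$$\tau_j(W\psi)\le\frac{8R}{\delta},\qquad\zeta(B_j)\le\frac{8|\zeta|}{\delta N}$$

fails for a proportion at most $\delta/8$ of the indices. So some index satisfies both bounds as well as $\tau_j^E(B_j)\ge\delta$. Call the corresponding measure and set $\tau_{(N)}$ and $B_{(N)}$.

The measures $\tau_{(N)}\in\mathscr R_{1/N}$ are relatively compact, so they have a nearly stationary subsequence. Their state marginals are absolutely continuous with respect to $\zeta$. Yet $B_{(N)}\subset O$, $\zeta(B_{(N)})\to0$ and $\tau_{(N)}^E(B_{(N)})\ge\delta$. This contradicts (UI). ■

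As in [10], define for $x\in E$

$$\mathscr K(x)=\Big\{\big(z,(Af_k(x,u))_{k\in\mathbb N}\big)\in\mathbb R^{m+1}\times\mathbb R^{\mathbb N}:\ u\in U,\ z_i\ge F_i(x,u),\ 0\le i\le m\Big\}.$$

**Condition 2.5:** For each $x\in E$, at least one of the following holds.

(a) $\mathscr K(x)$ is closed and convex.

(b) $x\in S$ and, if $m\ge1$, no stationary measure charges $\{x\}\times U$.

**Theorem 2.6:** Assume Conditions 1.1 and 1.2. Assume also that $J^*<\infty$, which is the case if some admissible strict solution has finite cost.

(i) The program (7) has an optimal measure $\pi\otimes\eta$ such that $\eta(x,\cdot)$ is a point mass for $\pi$-almost every $x\in S$, with the possible exception of at most $m$ atoms of $\pi$.

(ii) If Condition 2.5 holds, there is an admissible stationary strict feedback with cost $J^*$. It is optimal among all admissible strict solutions.

*Proof:* (i) The optimal measures of (7) form a nonempty compact convex set. Let $\mu=\pi\otimes\eta$ be an extreme point of this set.

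We first show that the span of $H(\mu)$ has dimension at most $m+1$. The set $H(\mu)-\frac12$ is convex and symmetric and contains the constants $\pm\frac12$. It has the same span as $H(\mu)$, and every element of that span is a multiple of one of its elements. If the dimension exceeded $m+1$, there would be a nonzero $k\in H(\mu)-\frac12$ with

$$\mu(k)=\mu(kF_1)=\dots=\mu(kF_m)=0.$$

The measures $(1\pm2k)\mu$ would be feasible for (7) and have average $\mu$. Both would then be optimal, contrary to extremality.

Let $D$ be the set of $x\in S$ at which $\eta(x,\cdot)$ is not a point mass. Suppose that $\pi|_D$ is not carried by a set of at most $m$ points. Then $D$ contains disjoint Borel sets $B_0,\dots,B_m$ of positive $\pi$-measure.

The set $S$ is a countable union of non-concentrating sets. Also, the functions $\rho(\cdot,u')$, with $u'$ in a countable dense set, separate the points of $U$. After shrinking $B_i$, we may therefore assume that $B_i$ lies in a non-concentrating set $O_i$ and that some Lipschitz function $\varphi_i:U\to[0,1]$ has positive variance under $\eta(x,\cdot)$ for all $x\in B_i$.

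For each $i$, the vectors $t\in\mathbb R^{m+1}$ for which $\sum_jt_j\varphi_j$ has zero variance a.e. on $B_i$ form a proper subspace. Choose $t$ outside these subspaces with $t_j\ge0$ and $\sum_j t_j\le1$, and let $\varphi=\sum_jt_j\varphi_j$. Shrinking once more, we may assume that $V>0$ on every $B_i$.

Apply Proposition 2.4 with $O=\bigcup_iO_i$ to each $B_i$. It gives $h_0,\dots,h_m\in H(\mu)$ for which the functions $\Delta h_i|_O$ are nonzero and have disjoint supports. Since $\Delta1=0$, the functions $1,h_0,\dots,h_m$ are linearly independent. This contradicts the bound on the dimension.

(ii) For $\pi$-a.e. $x$, the functions $\psi(x,\cdot)$ and $F_i(x,\cdot)$ are $\eta(x,\cdot)$-integrable. We claim that for $\pi$-a.e. $x$ there is $u\in U$ with

$$\begin{aligned}F_i(x,u)&\le\int F_i(x,u')\,\eta(x,du'),&&0\le i\le m,\\ Af_k(x,u)&=\int Af_k(x,u')\,\eta(x,du'),&&k\in\mathbb N.\end{aligned} \tag{13}$$

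At almost every state satisfying Condition 2.5(b), part (i) shows that $\eta(x,\cdot)$ is a point mass, so (13) is immediate. At a state satisfying Condition 2.5(a), the right sides of (13) form the barycentre of a probability measure on $\mathscr K(x)$. Continuous linear functionals on $\mathbb R^{m+1}\times\mathbb R^{\mathbb N}$ involve only finitely many coordinates, so the Hahn–Banach theorem places this barycentre in $\mathscr K(x)$. This proves the claim.

The pairs $(x,u)$ satisfying (13) form a Borel set. The Jankov–von Neumann theorem gives a universally measurable selection from its nonempty sections. Modifying the selection on a $\pi$-null set, we obtain a Borel map $u^*:E\to U$.

Let $\mu^*(dx\times du)=\pi(dx)\delta_{u^*(x)}(du)$. Then $\mu^*(F_i)\le\mu(F_i)$ for $0\le i\le m$, so $\mu^*\in\mathscr M$ by Condition 1.2. Moreover $\mu^*(Af_k)=0$ for all $k$. Condition 1.1(iii) and dominated convergence show that $\mu^*$ is stationary.

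Theorem 1.3(a) now provides an admissible stationary strict feedback with cost $\mu^*(c)\le J^*$. By Lemma 1.4, its cost equals $J^*$ and no admissible strict solution costs less. ■

**Corollary 2.7:** Suppose that some admissible relaxed solution has finite cost. A stationary strict feedback is optimal among all admissible relaxed solutions in each of the following cases.

(i) Condition 2.5(a) holds at every state. This is [10, Theorem 2.3].

(ii) Condition 2.5 holds, and some minimizer in Theorem 1.3(b) belongs to $\mathscr C$.

*Proof:* In case (i), the selection (13) applies to any minimizer in Theorem 1.3(b). In case (ii), $J^*$ equals the relaxed value, and Theorem 2.6 applies. ■

## III. Examples of Controlled Processes

Condition 2.5(b) involves the dynamics but not the form of the costs. We verify it below using standard kinds of estimates.

Conditions 1.1 and 1.2 remain in force, and the coefficient functions are continuous. On $\mathbb R^d$, the domain $\mathscr D$ is spanned by $1$ and $C_c^\infty$. In each example $\psi$ dominates the coefficients, so (4) extends to $f\in C_b^\infty$ by truncation and dominated convergence.

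Condition 2.5(b) holds throughout a bounded open set $O\subset\mathbb R^d$ as soon as

$$\sigma^E(B)\le\omega(\delta)\,\sigma(\psi)\quad\text{for all }\sigma\in\mathscr R_1\text{ and Borel }B\subset O\text{ with }\operatorname{Leb}(B)<\delta, \tag{14}$$

where $\omega(\delta)\to0$ as $\delta\to0$. Indeed, disjoint subsets of $O$ have Lebesgue measure tending to zero, and points are Lebesgue null.

**EXAMPLE 3.1: LÉVY STOCHASTIC DIFFERENTIAL EQUATIONS**

Let $L$ be a Lévy process in $\mathbb R^d$ with generator $A^0$, and let $T$ be an independent exponential variable of mean one. Assume that $L(T)$ has a density $G\in W^{1,1}(\mathbb R^d)$.

This holds for a symmetric stable process of index $p\in(1,2]$ that is isotropic or has independent nondegenerate coordinates. Indeed, the gradient of the density of $L(t)$ then has $L^1$ norm $Ct^{-1/p}$, which is integrable at $t=0$.

Consider

$$Af(x,u)=\kappa(x,u)A^0f(x)+b(x,u)\cdot\nabla f(x)+\int[f(x+z)-f(x)]\,q(x,u,dz),$$

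where $\kappa\ge0$ and $\kappa+|b|+\int(1\wedge|z|)\,q(\cdot,dz)\le\psi$. For symmetric $p$-stable $L$ and scalar $\varsigma$, the equation $dX=b\,dt+\varsigma\,dL$ corresponds to $\kappa=|\varsigma|^p$ and $q=0$.

Let $D$ be open with $\operatorname{Leb}(D)<\delta$, and let $g\in C_c^\infty$ satisfy $0\le g\le1_D$. The function $f(x)=\int g(x+y)G(y)\,dy$ solves $A^0f=f-g$. Both $\|f\|$ and $\|\nabla f\|$ are at most

$$\omega(\delta)=\sup_{\operatorname{Leb}(D')\le\delta}\int_{D'}(G+|\nabla G|)\,dy.$$

Hence $\kappa g\le-Af+C\omega(\delta)\psi$. Integrating against $\sigma\in\mathscr R_1$ and letting $g\uparrow1_D$ gives

$$\int_{D\times U}\kappa\,d\sigma\le C'\omega(\delta)\,\sigma(\psi).$$

By outer regularity, (14) holds on every bounded open set $O$ with $\inf_{O\times U}\kappa>0$. Thus convexity is needed only at states near which $\kappa$ is not bounded away from zero.

**EXAMPLE 3.2: TWO SEPARATELY CONTROLLED STABLE NOISES**

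On $\mathbb R^2$, let $A^i=-(-\partial_i^2)^{p_i/2}$ with $p_1,p_2\in(1,2]$, and consider

$$Af(x,u)=\kappa_1(x,u)A^1f(x)+\kappa_2(x,u)A^2f(x)+b(x,u)\cdot\nabla f(x).$$

Assume that $b,\kappa_1,\kappa_2$ are bounded and that $\kappa_1,\kappa_2$ are bounded away from zero. In general no time change removes the control from the noise. We use the contraction argument of Cordes for nondivergence equations.

With $\kappa=(\kappa_1+\kappa_2)/2$, write

$$A=\kappa\big[A^1+A^2+t(A^1-A^2)+e\cdot\nabla\big],$$

where $|t(x,u)|\le t_0<1$ and $|e(x,u)|\le M$. The resolvent $R_\lambda=(\lambda-A^1-A^2)^{-1}$ has the square-integrable Fourier multiplier $(\lambda+|\xi_1|^{p_1}+|\xi_2|^{p_2})^{-1}$, so it maps $L^2$ boundedly into $L^\infty$. On $L^2$, the operator $(A^1-A^2)R_\lambda$ has norm at most one, and the norm of $\nabla R_\lambda$ tends to zero as $\lambda\to\infty$.

Fix a large $\lambda$. For $0\le g\in C_c^\infty$, the contraction principle gives a solution of

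$$w=g+t_0|(A^1-A^2)R_\lambda w|+M|\nabla R_\lambda w|$$

with $\|w\|_{L^2}\le C\|g\|_{L^2}$. The function $f=R_\lambda w$ satisfies $\|f\|\le C\|g\|_{L^2}$ and

$$(A^1+A^2)f+t(A^1-A^2)f+e\cdot\nabla f\le\lambda f-g\quad\text{a.e.}$$

for all constants $|t|\le t_0$ and $|e|\le M$. These inequalities have constant coefficients, so the mollifications $f_\varepsilon,g_\varepsilon$ satisfy them everywhere. Hence $Af_\varepsilon\le\kappa(\lambda f_\varepsilon-g_\varepsilon)$.

Integrating against $\sigma\in\mathscr R_1$ and letting $\varepsilon\to0$ gives $\sigma(g)\le C\|g\|_{L^2}|\sigma|$. Thus (14) holds on every bounded open set, and no convexity is needed.

In these two examples, bounded nondegenerate coefficients also give optimality among relaxed controls.

**Proposition 3.3:** Consider Example 3.2, or Example 3.1 with $q=0$, $b$ and $\kappa$ bounded, and $\inf\kappa>0$. If some admissible relaxed solution has finite cost, then a stationary strict feedback is optimal among all admissible relaxed solutions.

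*Proof:* In both cases $A=\sum_i\kappa_iA^i+b\cdot\nabla$, where $A^i$ generates a Lévy process $L^i$. We shake the coefficients, in the manner of Krylov, by enlarging the control to $w=(y,u)\in E\times U$. Define

$$\tilde Af(x,w)=\sum_i\kappa_i(w)A^if(x)+b(w)\cdot\nabla f(x),\qquad\tilde\psi(x,w)=\psi(w).$$

Let $\tilde F_i(x,w)=F_i(w)$ if $x=y$, and $\tilde F_i(x,w)=\infty$ otherwise. The enlarged model satisfies Conditions 1.1 and 1.2. Its generator is of the same type as $A$, so Condition 2.5(b) holds everywhere.

Let $\mu$ be a minimizer in Theorem 1.3(b) for the original model. Put

$$\xi=\varepsilon Y+\sum_iL^i(\varepsilon T_i).$$

Here $Y$ has density proportional to $\exp(-\sqrt{1+|z|^2})$, the $T_i$ are exponential with mean one, and $Y$, the $T_i$ and the $L^i$ are independent. The density $\varrho$ of $\xi$ satisfies $|\nabla\varrho|\le\varrho/\varepsilon$.

Let $\tilde\mu_\varepsilon$ be the law of $(y+\xi,w)$, where $w=(y,u)$ has law $\mu$ and is independent of $\xi$. For fixed $w$ we have $\mathbb E\tilde Af(y+\xi,w)=Af_\varepsilon(w)$, with $f_\varepsilon=\mathbb Ef(\cdot+\xi)\in C_b^\infty$. Hence $\tilde\mu_\varepsilon$ is stationary.

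Let $\varrho_i$ be the density of $\xi-L^i(\varepsilon T_i)$. For fixed $w$, Dynkin's formula and integration by parts give

$$\mathbb E(f-\lambda^{-1}\tilde Af)(y+\xi,w)=\int f(y+z)\Big[\varrho-\sum_i\frac{\kappa_i(w)}{\lambda\varepsilon}(\varrho-\varrho_i)+\frac{b(w)\cdot\nabla\varrho}{\lambda}\Big](z)\,dz.$$

For large $\lambda$ the bracket is nonnegative for every $w$. So the restriction of $\tilde\mu_\varepsilon$ to any Borel set of values of $w$ belongs to the cone $\mathscr R_\lambda$ of the enlarged model. Partition the values of $w$ into finitely many sets of small diameter and one set of small mass. This shows that $\tilde\mu_\varepsilon$ belongs to the cone $\mathscr C$ of the enlarged model.

The limit as $\varepsilon\to0$, which is the law of $(y,w)$, also belongs to that cone. It is feasible and has cost $\mu(c)$. Theorem 2.6 gives an admissible stationary strict feedback $w^*$ with cost at most $\mu(c)$. Finiteness of the cost forces $w^*(x)=(x,u^*(x))$ almost everywhere for the stationary law. Then $u^*$ is the required feedback for the original model. ■

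**EXAMPLE 3.4: DIFFUSIONS WITH JUMPS**

On $\mathbb R^d$, let

$$Af=\tfrac12\operatorname{tr}(aD^2f)+b\cdot\nabla f+\int\big[f(x+z)-f(x)-1_{\{|z|\le1\}}z\cdot\nabla f(x)\big]\,q(x,u,dz).$$

All of $a,b,q$ may be controlled, subject to $|a|+|b|+\int(1\wedge|z|^2)\,q(\cdot,dz)\le\psi$.

Let $\sigma\in\mathscr R_1$. Apply Taylor's formula with integral remainder to the jumps with $|z|\le1$. This gives a finite measure $M$ with values in the positive semidefinite matrices such that $M\ge\frac12(a\sigma)^E$ and

$$\int\operatorname{tr}(D^2f\,dM)\le C(\|f\|+\|\nabla f\|),\qquad f\in C_c^\infty.$$

Put $\zeta=\operatorname{tr}M$. By [4, Theorem 2.1], this inequality implies that $\det(dM/d\zeta)^{1/d}\zeta$ has a Lebesgue density in $L^{d/(d-1)}_{\mathrm{loc}}$.

Let $O$ be a bounded open set such that $a\ge\varepsilon I$ on $O\times U$ for some $\varepsilon>0$. Then $\sigma^E$ has a density in $L^{d/(d-1)}(O)$. The norm of this density is bounded on $\{\sigma\in\mathscr R_1:\sigma(\psi)\le1\}$. Otherwise we could choose $\sigma_n$ in that set with norms at least $4^n$, and $\sum_n2^{-n}\sigma_n$ would be an element with infinite norm. Hölder's inequality now gives (14) on $O$. Thus convexity is unnecessary where $a$ is locally uniformly elliptic.

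**EXAMPLE 3.5: HYPOELLIPTIC AND INFINITE-DIMENSIONAL DIFFUSIONS**

Let $A^0$ and $P_t$ be the generator and semigroup of $dX=b(X)\,dt+\Sigma(X)\,dW$. Consider

$$Af=A^0f+\langle r(x,u),\Sigma^*\nabla f\rangle,\qquad1+|x|^2+|r|^2\le\psi,$$

in either of two settings.

- $E=\mathbb R^d$, and $b,\Sigma$ are smooth, have bounded derivatives of all positive orders, and satisfy the parabolic Hörmander condition everywhere. The test functions are $C_b^\infty$.
- $E=L^2(0,1)$, $b$ is the Dirichlet Laplacian, $\Sigma=I$, and $W$ is a cylindrical Wiener process. The test functions are the $C_b^\infty$ functions of finitely many Fourier sine coefficients.

In both settings $P_t$ preserves the test functions, $P_1$ is strong Feller, and the measures $P_1(x,\cdot)$ have no atoms [16], [7].

For a test function $0\le g\le N$, the logarithmic transform $f_t=\log P_te^g$ satisfies $0\le f_t\le N$ and

$$\partial_tf_t=A^0f_t+\tfrac12|\Sigma^*\nabla f_t|^2\ge Af_t-\tfrac12|r|^2.$$

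Integrating over $t\in[0,1]$ and against $\sigma\in\mathscr R_\alpha$ gives

$$\sigma(g)\le\sigma(\log P_1e^g)+\alpha N|\sigma|+\tfrac12\sigma(\psi).$$

By approximation in measure for $\sigma^E+\sigma^EP_1$, this extends to $g=N1_B$ with $B$ Borel. Therefore

$$\sigma^E(B)\le\frac{e^N}{N}\int P_1(x,B)\,\sigma^E(dx)+\alpha|\sigma|+\frac{\sigma(\psi)}{2N}. \tag{15}$$

If the sets $B_n$ are disjoint, the continuous functions $P_1(\cdot,\bigcup_{k\ge n}B_k)$ decrease to zero. By Dini's theorem they do so uniformly on compact sets. Apply (15) to a nearly stationary sequence, use tightness, and let $n\to\infty$ and then $N\to\infty$. This shows that $E$ is non-concentrating.

For stationary $\sigma$ and a singleton $B$, letting $\alpha\to0$ and $N\to\infty$ in (15) gives $\sigma^E(B)=0$. Hence Condition 2.5(b) holds everywhere.

**EXAMPLE 3.6: LIMITS OF THE THEOREM**

In (a) and (b), $E$ is the circle $\mathbb R/2\mathbb Z$, identified with $(-1,1]$. We take $\mathscr D=C^\infty(E)$, $U=\{-1,1\}$ and $m=0$.

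*(a) Stable noise of index $p<1$ does not suffice.* Let $0<p<1$ and

$$Af=uf'+A^0f,\qquad A^0f(x)=\int_{\mathbb R}[f(x+z)-f(x)]\,|z|^{-1-p}\,dz,\qquad c(x,u)=\big(ux(1-|x|)\big)^+.$$

At each time $kh$, choose a control with $c(X(kh),u)=0$ and hold it for time $h$. The cost of this strict solution tends to zero with $h$, because $c$ is Lipschitz in $x$ and the driving process is continuous in probability. So the strict value is zero.

Suppose that a stationary strict feedback $u^*$ with marginal $\pi$ has zero cost. Then $u^*(x)=-\operatorname{sign}x$ for $\pi$-a.e. $x$ with $0<|x|<1$.

Take $f(x)=\varepsilon g(x/\varepsilon)$, where $g\in C_c^\infty(-1,1)$ and $g'(0)=1$. As $\varepsilon\to0$, we have $f'\to1_{\{0\}}$ boundedly and $\|A^0f\|=O(\varepsilon^{1-p})$. Stationarity gives $u^*(0)\pi(\{0\})=0$, so $\pi(\{0\})=0$.

Next take $f=|x|\wedge r$, with $r$ small and $\pi(\{\pm r\})=0$. By mollification, $\int Af(x,u^*(x))\,\pi(dx)=0$. However, $\pi$-almost everywhere,

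$$Af\le-1+Cr^{1-p}<0\ \text{ on }\{|x|<r\},\qquad Af=A^0f<0\ \text{ on }\{|x|>r\}.$$

This is a contradiction, so no stationary strict feedback is optimal. For $p\in(1,2)$, by contrast, the argument of Example 3.1 applies on the circle without change.

*(b) The relaxed value can be smaller than the strict value.* Let $Af=uf'+|x|^{1/2}f''$ and $c=|x|$.

For $\sigma\in\mathscr R_1$, equation (4) writes $(|x|^{1/2}\sigma^E)''$ as the sum of a signed measure and the derivative of a signed measure, both measures having norm at most $2|\sigma|$. Hence $|x|^{1/2}\sigma^E$ has a density bounded by $C|\sigma|$, and

$$\sigma^E\le C|\sigma|\,\big(\delta_0+|x|^{-1/2}dx\big).$$

So $E$ is non-concentrating. Strict solutions exist because the coefficients are continuous, and Theorem 2.6 gives an optimal stationary strict feedback.

Its cost is positive, since neither $\delta_{(0,1)}$ nor $\delta_{(0,-1)}$ is stationary. The average of these two measures is stationary, so the relaxed value is zero.

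*(c) Atoms matter when $m\ge1$.* Let $E$ be a single point, $U=\{0,1\}$, $c=u$, $F_1=1-u$ and $K_1=\frac12$. Then $S=E$. Alternating between the two controls at integer times is admissible and costs $\frac12$. The only admissible feedback costs $1$.

## IV. Concluding Remarks

Theorem 2.6 replaces the convexity hypothesis of [10], state by state, with non-concentration of occupation measures, together with the absence of atoms when there are constraints. For a given model, existence of a strict optimal feedback is thereby reduced to a linear estimate such as (14) or (15). No optimality equation has to be solved.

Non-concentration is sufficient, and we do not claim that it is necessary. As in [10], the initial law is part of the optimization, and uniqueness for the closed-loop martingale problem is not asserted. Section III does not decide the case of stable index $p=1$, or that of a general controlled matrix multiplying a pure-jump noise.
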